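\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\hf}{\widehat{\mathbf{f}}}
\newcommand{\hF}{\widehat{\mathbf{F}}}
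\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathsf{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\bf Efficient Panel Data Estimation under Unknown Dependence: Pooling versus Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the common mean of an $N\times T$ panel can be estimated, relative to infeasible generalized least squares (GLS), when the dependence along both dimensions is unknown. The errors are a high-dimensional moving average with four moments, one-summable coefficients and a spectral density bounded below. A number $L_N\in[N,N^2]$ bounds the strength of cross-sectional dependence. No factor structure, sparsity or ordering of the units is imposed. The minimax ratio of mean squared error to the GLS variance exceeds one by a quantity of exact order
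\[
\min\{(NL_N/T^2)^{1/3},\ L_N/N\}.
\]
GLS efficiency is therefore uniformly attainable if and only if $NL_N=o(T^2)$. This means $N=o(T)$ under weak dependence and $N=o(T^{2/3})$ under strong dependence, and it is necessary even for Gaussian MA(1) errors. If $N(\log T)^4=o(T^2)$, a confidence interval that does not use $L_N$ has asymptotically exact coverage and the corresponding length. We extend the formula to bounded heterogeneity. We also extend the upper bound to regressions with nonrandom regressors and homogeneous or heterogeneous slopes, under a design condition and relative to GLS on the periods after a training sample.
\end{abstract}

\section{Introduction}

Large panels are usually dependent along both dimensions. The common response is to keep the least squares estimator and repair its standard error. See Driscoll and Kraay (1998) and Gon\c{c}alves (2011), and Hounyo and Lin (2026) and Yap (2026) for recent work on robust inference. Gao, Liu, Peng and Yan (2025), henceforth GLPY, treat weak and strong cross-sectional dependence (WCD and SCD) together in the model
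\begin{equation}\label{model0}
x_{it}=\mu_i+e_{it},\qquad i\le N,\quad t\le T,
\end{equation}
where the errors form a high-dimensional moving average of infinite order, HDMA($\infty$). They test
\[
\mathbb{H}_0:\ \mu_i=\mu\text{ for all }i\qquad\text{against}\qquad \mathbb{H}_1:\ \text{the }\mu_i\text{ are not all equal},
\]
and under $\mathbb{H}_0$ they estimate $\mu$ by the pooled mean. Its variance has order $L_N/(N^2T)$, where $L_N=N$ under WCD and $L_N=N^2$ under SCD.

Under SCD the pooled mean thus converges no faster than the mean of one unit. This need not be a limitation of the data. Homogeneity says that all $N-1$ contrasts between units have mean zero, and GLS uses them to cancel common shocks. Its variance can have order $1/(NT)$ even under SCD. GLS, however, requires an unknown $N\times N$ long-run covariance matrix. We ask

\begin{enumerate}
\item how much of this gain can be collected when the pattern of dependence is unknown;
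\item whether it can be reported with a valid confidence interval when $L_N$ is unknown too.
\end{enumerate}

Feasible GLS is classical for a fixed number of series (Zellner, 1962; Hannan, 1963; Parks, 1967). For Gaussian data that are independent over time, inverting the sample covariance matrix inflates the GLS variance by $(T-2)/(T-N-1)$, whatever the cross-sectional dependence (Lavenberg and Welch, 1981). In that case $N=o(T)$ suffices. Robinson (2012) studies such weighting for a common trend, and Hsu, Kakade and Zhang (2014) and Dicker (2016) analyse the related ridge regression problem with independent observations.

With dependence in both dimensions and $N$ large, the results known to us impose structure. Bai, Choi and Liao (2021) use a sparse covariance matrix. Pesaran (2006) and Bai (2009) remove a fixed number of factors. We know of no earlier characterization of what is attainable without such restrictions. Our contributions are as follows.

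\begin{enumerate}
\item We work in the HDMA($\infty$) class with four moments and one-summable coefficients, and add a lower bound on the spectral density. For all $N\ge4$, $T$ and $L_N$, the minimax relative excess risk over GLS has exact order
\begin{equation}\label{Delta}
\Delta_T:=\min\Big\{\Big(\frac{NL_N}{T^2}\Big)^{1/3},\ \frac{L_N}{N}\Big\}.
\end{equation}
Consider SCD panels whose GLS variance has order $1/(NT)$. Their minimax root mean squared error has order $(NT)^{-1/2}+T^{-5/6}$, against $T^{-1/2}$ for pooling.

\item We show that the two kinds of dependence interact. Either SCD alone (in the Gaussian case above) or serial dependence under WCD allows efficiency when $N=o(T)$. Together they require $N=o(T^{2/3})$. This is already so for Gaussian MA(1) errors with two strong factors, so assuming shorter memory does not remove the barrier.

\item We give a confidence interval that uses no knowledge of $L_N$. When $N(\log T)^4=o(T^2)$, its coverage is asymptotically exact, and its squared length is $O_P(1+\Delta_T)$ times the GLS variance.

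\item We find the minimax order for every bound on the heterogeneity of the $\mu_i$. We also extend the upper bound to panel regressions with nonrandom regressors that satisfy a design condition. There the benchmark is exact GLS on the periods after an initial training sample.
\end{enumerate}

Section 2 gives the setup and the main results, Section 3 the extensions, and Section 4 concludes. All proofs are in the appendices.

\medskip
\textbf{Notations} --- Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean norm of a vector or array, $\|\cdot\|_2$ for the spectral norm, $^*$ for the conjugate transpose and $\preceq$ for the positive semidefinite order. Also $\|X\|_{L^2}=(E|X|^2)^{1/2}$, $\ii$ is the imaginary unit, and $\one$ is a vector of ones. Positive constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, depend only on $M$ of Assumption \ref{as1} and, in Section 3.2, on $p$.

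\section{The Setup and Asymptotic Properties}

We first outline how the results are obtained.

\begin{enumerate}
\item \emph{Lower bounds.} We construct panels that reduce to a Gaussian regression with many nuisance coefficients, in which only a few low frequencies are informative.
\item \emph{Weights.} The spectral density matrix need not be estimated consistently. It is enough that a regularized estimate dominates a multiple of it, and is accurate when applied to the single vector of GLS weights.
\item \emph{Estimation.} Each period is weighted using earlier periods only. Because $\Delta_t$ grows no faster than $t^{-2/3}$ as $t$ decreases, this costs only a constant factor in the excess risk.
\end{enumerate}

Under $\mathbb{H}_0$, stack \eqref{model0} as
\begin{equation}\label{model}
\x_t=\mu\one+\e_t,\qquad \e_t=\B(L)\eps_t=\sum_{\ell\ge0}\B_\ell\eps_{t-\ell}.
\end{equation}
The $\B_\ell$ are real $N\times N$ matrices, and $\mathbf{b}_{\ell i}$ is the $i$th row of $\B_\ell$. Let $\F_t=\sigma(\eps_s:s\le t)$, and put
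\[
\lambda=L_N/N,\qquad \A(\omega)=\B(e^{-\ii\omega}),\qquad \f(\omega)=\A(\omega)\A(\omega)^*,\qquad \Om=\f(0).
\]

\begin{assumption}\label{as1}
Let $N\ge4$ and $L_N\in[N,N^2]$, and fix $M\ge10$.
\begin{enumerate}
\item The $\varepsilon_{it}$ are independent, with mean $0$, variance $1$ and $E\varepsilon_{it}^4\le M$.
\item $\sum_{\ell\ge0}(1+\ell)\|\B_\ell\|_2\le M\sqrt{\lambda}$ and $\max_i\sum_{\ell\ge0}(1+\ell)\|\mathbf{b}_{\ell i}\|\le M$.
\item $\f(\omega)\succeq M^{-1}\I$ for all $\omega$.
\end{enumerate}
\end{assumption}

Write $\mathcal{P}(L_N)$ for this class of error processes. The first two parts follow Assumption 1 and Theorem 5 of GLPY, with lag zero included. The third part is additional and excludes combinations of units that are almost free of noise. The number $L_N$ is only an upper bound on the dependence.

The GLS weights and their long-run variance are
\[
\w^\circ=v\,\Om^{-1}\one,\qquad v=(\one^\top\Om^{-1}\one)^{-1}.
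\]
The infeasible estimator $T^{-1}\sum_t\w^{\circ\top}\x_t$ has variance $(v/T)\{1+O(T^{-1/3}\Delta_T)\}$; see Appendix A1. We therefore measure the cost of not knowing the dependence by
\[
\mathcal{R}=\inf_{\widehat\mu}\ \sup_{\mu\in\mathbb{R},\ \mathcal{P}(L_N)}\ \frac{E(\widehat\mu-\mu)^2}{v/T}.
\]
The infimum is over all estimators, and each process is compared with its own $v$.

\begin{example}\label{ex1}
Let $\B(L)=(\I+\bm\gamma\bm\gamma^\top)^{1/2}$. Suppose the loadings $\gamma_i$ are bounded, and that their cross-sectional mean $\bar\gamma$ and variance $s_\gamma^2$ stay away from zero. The pooled mean has variance at least $\bar\gamma^2/T$, whereas $v/T\le(1+\bar\gamma^2/s_\gamma^2)/(NT)$.
\end{example}

\begin{example}\label{ex2}
Add to every unit the shock $\sqrt{\lambda/N}\,(u_t-u_{t-1})$, where $u_t$ is white noise. This is how a transitory aggregate shock appears in growth rates. It changes neither $\Om$ nor the GLS weights, but it adds noise of order $\lambda\omega^2$ in the direction $\one$ at frequency $\omega$.
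\end{example}

Example \ref{ex1} shows the possible gain, and Example \ref{ex2} suggests the obstacle. Only about $T/\sqrt\lambda$ Fourier frequencies escape the added noise, and $N$ weights must be learned from them. The inequality $N\ll T/\sqrt\lambda$ is the same as $NL_N\ll T^2$.

\subsection{Efficiency under $\mathbb{H}_0$}

\begin{theorem}\label{th1}
Under Assumption \ref{as1} and $\mathbb{H}_0$, for every $T\ge1$,
\[
1+c\Delta_T\ \le\ \mathcal{R}\ \le\ 1+C\Delta_T .
\]
The upper bound is attained by the estimator \eqref{muhat}, whose tuning uses $L_N$ and $M$.
\end{theorem}

When $NL_N\ll T^2$, the theorem gives the order of the second-order loss. When $N^2\ge L_NT$, it shows that the worst-case ratio of the pooled mean, which has order $L_N/N$, cannot be improved in order. Between these ranges, part of the GLS gain can be guaranteed.

The lower bound does not rest on heavy tails or on a loose value of $L_N$.

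\begin{theorem}\label{th2}
Let $N\ge4$, $T\ge1$ and $L_N\in[N,N^2]$.
\begin{enumerate}
\item The bound $\mathcal{R}\ge1+c\Delta_T$ holds with the supremum restricted to Gaussian members of $\mathcal{P}(L_N)$ for which $v=1/N$ and $L_N\le\one^\top\Om\one\le3L_N$.
\item If $\Delta_T\ge1$, it holds with the further restriction that the errors are MA(1).
\item Restrict the supremum instead to Gaussian MA(1) members for which $\f(\omega)$ has at most two eigenvalues above one at every $\omega$. Then $\mathcal{R}\ge1+c\min\{1,NL_N/T^2\}$.
\end{enumerate}
\end{theorem}

The next corollary is immediate from the two theorems.

\begin{corollary}
Let Assumption \ref{as1} and $\mathbb{H}_0$ hold.
\begin{enumerate}
\item $\mathcal{R}\to1$ if and only if $NL_N/T^2\to0$.
\item Over the members of $\mathcal{P}(N^2)$ with $v\le M/N$, the minimax mean squared error has exact order $1/(T\min\{N,T^{2/3}\})$.
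\end{enumerate}
\end{corollary}

\subsection{The Estimator}

Given a training length $n$ and a window $m\le n$, compute weights from the first $2n$ periods as follows.

\medskip\hrule
\begin{enumerate}
\item Form the residuals $\mathbf{r}_t=\x_t-n^{-1}\sum_{s\le n}\x_s$ for $n<t\le2n$.
\item With $K=\lfloor n/m\rfloor$ and the sine taper $h_t=\sqrt{2/(m+1)}\,\sin\{\pi t/(m+1)\}$, let
\[
\bm\xi_k(\omega)=\sum_{t=1}^m h_te^{-\ii\omega t}\mathbf{r}_{n+(k-1)m+t},\qquad
\hf(\omega)=\frac1K\sum_{k=1}^K\bm\xi_k(\omega)\bm\xi_k(\omega)^* .
\]
\item With $\widehat\tau=(2\pi)^{-1}\int_{-\pi}^{\pi}\tr\hf(\omega)\,d\omega$, let
\[
\hF(\omega)=\hf(\omega)+\frac{N+\tr\hf(\omega)+\widehat\tau}{K}\,\I,\qquad
\hw(n,m)=\frac{\hF(0)^{-1}\one}{\one^\top\hF(0)^{-1}\one}.
\]
\end{enumerate}
\hrule\medskip

Step 2 is the spectral estimator of Welch (1967). Step 3 shrinks it towards the identity, in the spirit of Ledoit and Wolf (2004) and B\"ohm and von Sachs (2009), and is well defined when $N>T$.

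Let $n_*=\max\{n_0,N/\lambda\}$, where $n_0$ is a large constant depending on $M$. For $n\ge n_*$, let $m_n$ be the power of two with
\begin{equation}\label{mn}
(\lambda n/N)^{1/3}\le m_n<2(\lambda n/N)^{1/3}.
\end{equation}
Put $t_0=T$, $t_{j+1}=\lfloor t_j/2\rfloor$ and $n_j=\lfloor t_{j+1}/3\rfloor$. Let $J$ be the first $j$ with $n_j<n_*$, and let $\hw_j=\hw(n_j,m_{n_j})$ for $j<J$. The estimator is
\begin{equation}\label{muhat}
\widehat\mu=\frac1T\Big\{\sum_{t\le t_J}\frac{\one^\top\x_t}{N}+\sum_{j<J}\ \sum_{t_{j+1}<t\le t_j}\hw_j^\top\x_t\Big\}.
\end{equation}
It starts by pooling and updates the weights whenever the sample doubles. Estimating nuisance parameters on a separate sample goes back at least to Bickel (1982), and Luedtke and van der Laan (2016) use a sequential version.

\subsection{Inference with Unknown $L_N$}

The following procedure selects the window from the data. It uses neither $L_N$ nor $M$. Take $n\le T/6$.

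\medskip\hrule
\begin{enumerate}
\item The candidate weights are $\one/N$ and the vectors $\hw(n,m)$, where $m<2n^{1/3}$ is a power of two.
\item Let $K'=\lceil(\log n)^2\rceil$ and $m'=\lfloor n/(2K')\rfloor$. Using the sine taper of length $m'$, put
\[
\mathbf{p}_k=\sum_{t=1}^{m'}h_t\x_{2n+(k-1)m'+t},\qquad
\widehat\sigma^2(\w)=\frac1{2K'}\sum_{k=1}^{K'}\{\w^\top(\mathbf{p}_{2k}-\mathbf{p}_{2k-1})\}^2 .
\]
Let $\widetilde\w$ be a candidate that minimizes $\widehat\sigma^2$.
\item For $3n<t\le T$, let $a_t$ be proportional to $\min\{t-3n,\,T+1-t,\,n\}$, with $\sum_ta_t=1$. Put
\[
\widetilde\mu=\sum_ta_t\widetilde\w^\top\x_t,\qquad \mathrm{se}^2=\widehat\sigma^2(\widetilde\w)\sum_ta_t^2 .
\]
\end{enumerate}
\hrule\medskip

\begin{theorem}\label{th3}
Let Assumption \ref{as1} and $\mathbb{H}_0$ hold. Suppose $n\to\infty$, $n\le T/6$ and $N(\log n)^4=o(n^2)$. Uniformly over $\mu$, $L_N$ and $\mathcal{P}(L_N)$,
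\begin{enumerate}
\item $(\widetilde\mu-\mu)/\mathrm{se}\to N(0,1)$ in distribution;
\item $(T-5n)\,\mathrm{se}^2\le\{1+o_P(1)\}\min\big\{v\,(1+O_P(\Delta_n)),\ \one^\top\Om\one/N^2\big\}$.
\end{enumerate}
\end{theorem}

With $n=\lfloor T/6\rfloor$, the squared standard error is $O_P\{(1+\Delta_T)v/T\}$ for every $L_N$ at once. With $n=o(T)$, the resulting interval is to first order never longer than the pooled interval. If also $NL_N=o(n^2)$, it is to first order as short as the infeasible GLS interval.

\section{Extensions}

\subsection{Bounded Heterogeneity}

The gain from weighting relies on homogeneity, so it matters how much heterogeneity it tolerates. In \eqref{model0}, let the target be $\bar\mu=N^{-1}\sum_i\mu_i$. Define $\mathcal{R}(r)$ in the same way as $\mathcal{R}$, with the supremum over all means that satisfy $\sum_i(\mu_i-\bar\mu)^2\le r^2$.

\begin{proposition}\label{pr1}
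Under Assumption \ref{as1}, for all $T\ge1$ and $r\in[0,\infty]$,
\[
\mathcal{R}(r)-1\asymp\min\Big\{\Big(\frac{NL_N}{T^2}\Big)^{1/3}+Tr^2,\ \frac{L_N}{N}\Big\}.
\]
\end{proposition}

The formula connects $\mathbb{H}_0$, where $r=0$, with unrestricted heterogeneity, where $r=\infty$ and pooling has the optimal order. The lower bound covers estimators that test $\mathbb{H}_0$ first. In the worst case, therefore, a pretest cannot replace a prior bound on heterogeneity.

\subsection{Panel Regressions}

Consider
\[
y_{it}=\z_{it}^\top\bm\theta_i+e_{it},
\]
where the $\z_{it}\in\mathbb{R}^p$ are nonrandom and $(\bm\theta_1,\ldots,\bm\theta_N)$ lies in a known linear space. The target $\vartheta$ is any nonzero linear functional on that space. This covers common slopes with unit fixed effects, slopes shared within known groups, and seemingly unrelated regressions.

\begin{assumption}\label{as2}
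Let $\sqrt T\le n<T/3$.
\begin{enumerate}
\item $\sum_{t=n+1}^{2n}\z_{it}\z_{it}^\top\preceq M\sum_{t=1}^n\z_{it}\z_{it}^\top$ for every $i$.
\item The set $\mathcal{W}$ of real arrays $\w=(\w_t)_{3n<t\le T}$ for which $\sum_t\w_t^\top\mathbf{y}_t$ is unbiased for $\vartheta$ is not empty.
\end{enumerate}
\end{assumption}

For an array $\w$ and a matrix function $\mathbf{F}$, write
\begin{equation}\label{norm}
\w(\omega)=\sum_t\w_te^{-\ii\omega t},\qquad
\|\w\|_{\mathbf{F}}^2=\frac1{2\pi}\int_{-\pi}^{\pi}\w(\omega)^*\mathbf{F}(\omega)\w(\omega)\,d\omega .
\end{equation}
Then $\Var(\sum_t\w_t^\top\e_t)=\|\w\|_{\f}^2$. Minimizing this over $\mathcal{W}$ gives the exact GLS estimator $\vartheta^\circ$ for the periods $3n<t\le T$. Denote its variance by $V$.

For the feasible version, fit each unit by least squares on the first $n$ periods. Use the prediction errors for $n<t\le2n$ as the residuals in Section 2.2, with $m=m_n$. Let $\hw$ minimize $\|\w\|_{\hF}$ over $\mathcal{W}$, and put $\widehat\vartheta=\sum_t\hw_t^\top\mathbf{y}_t$. If $n<n_*$, minimize $\|\w\|$ instead, which gives least squares.

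\begin{theorem}\label{th4}
Under Assumptions \ref{as1} and \ref{as2},
\[
E(\widehat\vartheta-\vartheta)^2\le(1+C\Delta_n)V,\qquad E(\widehat\vartheta-\vartheta^\circ)^2\le C\Delta_nV .
\]
If $\Delta_n\to0$, then also $\|\hw\|_{\hF}^2/V\to1$ in probability.
\end{theorem}

When $NL_N=o(T^2)$, one can choose $n=o(T)$ with $\Delta_n\to0$. The feasible $t$-statistic then differs from that of $\vartheta^\circ$ by $o_P(1)$. If dropping the first $3n$ periods changes the GLS variance by a factor $1+o(1)$, the estimator attains the full-sample Gauss--Markov bound. Since \eqref{model} is a special case, the condition $NL_N=o(T^2)$ cannot be weakened for this class of regressions as a whole. We do not claim that it is necessary for every design.

\section{Conclusion}

Under Assumption \ref{as1}, the cost of not knowing the dependence in a homogeneous panel has order $\Delta_T$ relative to the GLS variance. It vanishes exactly when $NL_N=o(T^2)$, and regularized weights attain it without a model for the covariance matrix. The results identify orders, not sharp constants. Those constants, predetermined regressors and finite-sample numerical performance are not studied here.

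\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

Bai, J., Choi, S. H. and Liao, Y. (2021). Feasible generalized least squares for panel data with cross-sectional and serial correlations. \emph{Empirical Economics} 60, 309--326.

Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10, 647--671.

B\"ohm, H. and von Sachs, R. (2009). Shrinkage estimation in the frequency domain of multivariate time series. \emph{Journal of Multivariate Analysis} 100, 913--935.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22, 1--37.

Driscoll, J. C. and Kraay, A. C. (1998). Consistent covariance matrix estimation with spatially dependent panel data. \emph{Review of Economics and Statistics} 80, 549--560.

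Gao, J., Liu, F., Peng, B. and Yan, Y. (2025). Panel data estimation and inference: homogeneity versus heterogeneity. arXiv:2502.03019.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Gon\c{c}alves, S. (2011). The moving blocks bootstrap for panel linear regression models with individual fixed effects. \emph{Econometric Theory} 27, 1048--1082.

Hannan, E. J. (1963). Regression for time series. In M. Rosenblatt (ed.), \emph{Time Series Analysis}. Wiley.

Hounyo, U. and Lin, J. (2026). Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Hsu, D., Kakade, S. M. and Zhang, T. (2014). Random design analysis of ridge regression. \emph{Foundations of Computational Mathematics} 14, 569--600.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices} 2015, 12991--13008.

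Lavenberg, S. S. and Welch, P. D. (1981). A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. \emph{Management Science} 27, 322--335.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{Journal of Multivariate Analysis} 88, 365--411.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics} 50, 2157--2178.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields} 166, 1175--1194.

Parks, R. W. (1967). Efficient estimation of a system of regression equations when disturbances are both serially and contemporaneously correlated. \emph{Journal of the American Statistical Association} 62, 500--509.

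Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.

Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. \emph{Annals of Statistics} 20, 971--1001.

Robinson, P. M. (2012). Nonparametric trending regression with cross-sectional dependence. \emph{Journal of Econometrics} 169, 4--14.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}.

Welch, P. D. (1967). The use of fast Fourier transform for the estimation of power spectra. \emph{IEEE Transactions on Audio and Electroacoustics} 15, 70--73.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. \emph{Journal of the American Statistical Association} 57, 348--368.
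\par}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\Large\bf Appendices}\end{center}

\section{Some Facts}

\textbf{On Moments} --- Let $\mathbf{U}$ be a real or complex vector that is linear in the innovations, and let $a,b$ range over the pairs $(i,t)$. Then
\begin{equation}\label{mom}
\big\|\,\|\mathbf{U}\|^2\big\|_{L^2}\lesssim E\|\mathbf{U}\|^2,\qquad
\Var\Big(\sum_{a,b}Q_{ab}\varepsilon_a\varepsilon_b\Big)\lesssim\sum_{a,b}|Q_{ab}|^2 .
\end{equation}
For the first bound, expand the fourth power of each real coordinate and apply Minkowski's inequality. The second holds because the variables $\varepsilon_a^2-1$ and $\varepsilon_a\varepsilon_b$, $a<b$, are uncorrelated.

\medskip\noindent
\textbf{On Dependence} --- Let $\bar\gamma(k)=\sum_\ell\|\B_\ell\|_2\|\B_{\ell+k}\|_2$. This bounds the spectral norm of the covariance between $\e_t$ and $\e_{t-k}$, both unconditionally and given any $\F_s$. For any interval $I$ of periods,
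\begin{equation}\label{dep}
\sum_{k\ge1}k\,\bar\gamma(k)\le M^2\lambda,\qquad
\Big\|\Var\Big(\sum_{t\in I}\e_t\Big)-|I|\,\Om\Big\|_2\le2M^2\lambda .
\end{equation}
Also $M^{-1}\I\preceq\f(\omega)\preceq M^2\lambda\I$ and $\tr\f(\omega)\le M^2N$.

\medskip\noindent
\textbf{On Weights} --- We treat two cases together.
\begin{itemize}
\item \emph{Location:} $\mathcal{W}=\{\w\in\mathbb{R}^N:\one^\top\w=1\}$ and $\|\w\|_{\mathbf{F}}^2=\w^\top\mathbf{F}(0)\w$.
\item \emph{Regression:} $\mathcal{W}$ and $\|\w\|_{\mathbf{F}}$ are as in Assumption \ref{as2} and \eqref{norm}.
\end{itemize}
In both, $\langle\cdot,\cdot\rangle_{\mathbf{F}}$ is the associated inner product, $\w^\circ$ minimizes $\|\w\|_{\f}$ over $\mathcal{W}$, and $V=\|\w^\circ\|_{\f}^2$. Thus $V=v$ in the location case. If $\w^{\rm ls}$ minimizes $\|\w\|$ over $\mathcal{W}$, then
\begin{equation}\label{ls}
\|\w^{\rm ls}\|^2\le\|\w^\circ\|^2\le MV,\qquad \|\w^{\rm ls}\|_{\f}^2\le M^3\lambda V .
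\end{equation}
In the location case $\w^{\rm ls}=\one/N$, so $1/N\le Mv$.

\medskip\noindent
\textbf{On the Rate} --- The product $n\Delta_n$ increases with $n$. Since $\lambda\le N$,
\begin{equation}\label{rate}
\Delta_n\ge\lambda n^{-2/3};\qquad
n\Delta_n=(N^2\lambda n)^{1/3}\ge N\ \text{ if }n\ge N/\lambda;\qquad
\Delta_n\asymp\lambda\ \text{ if }n\lesssim n_* .
\end{equation}
By \eqref{dep} and \eqref{ls}, the infeasible estimator of Section 2 has variance $(v/T)\{1+O(\lambda/T)\}$, and $\lambda/T\le T^{-1/3}\Delta_T$.

\medskip\noindent
\textbf{On the van Trees Inequality} --- Suppose a Gaussian linear model has known error covariance and information matrix $\mathbf{J}$. Give its coefficients independent priors with densities $b_j^{-1}\cos^2\{\pi x/(2b_j)\}$ on $[-b_j,b_j]$. The Bayes mean squared error of any estimator of the first coefficient is at least the first diagonal entry of $\{\mathbf{J}+\mathrm{diag}(\pi^2/b_j^2)\}^{-1}$ (Gill and Levit, 1995).

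Apply this conditionally on $\Z$ to $\mathbf{y}\mid\Z\sim N(\theta\one_T+\Z\bm\beta,\bm\Gamma)$, where $|\beta_j|\le b$ and the law of $\Z$ does not depend on $(\theta,\bm\beta)$. Let the range of the prior for $\theta$ tend to infinity. The Schur complement and Woodbury formulas, with monotone convergence, give
\begin{equation}\label{vt}
\sup_{\theta,\bm\beta}E(\widehat\theta-\theta)^2\ge E\,\frac{1}{\one_T^\top(\bm\Gamma+a\Z\Z^\top)^{-1}\one_T},\qquad a=b^2/\pi^2 .
\end{equation}

\section{Preliminary Lemmas}

The first lemma is a tapered form of the Beveridge--Nelson decomposition (Phillips and Solo, 1992).

\begin{lemma}\label{le1}
Let Assumption \ref{as1} hold. Let $(h_t)_{t\in\mathbb{Z}}$ be real and finitely supported, with $\sum_t(h_{t+1}-h_t)^2\le\eta^2$. Then
\[
\sum_th_te^{-\ii\omega t}\e_t=\A(\omega)\sum_th_te^{-\ii\omega t}\eps_t+\bm\rho,
\]
where $\bm\rho$ is linear in the innovations, $E\|\bm\rho\|^2\le M^2N\eta^2$, and $E|\ba^*\bm\rho|^2\le M^2\lambda\eta^2\|\ba\|^2$ for all $\ba\in\mathbb{C}^N$.
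\end{lemma}

The sine taper of length $m$, extended by zero, has $\sum_th_t^2=1$ and admits $\eta=\pi/m$.

In the next two lemmas, Assumption \ref{as1} holds, $n\ge n_*$ and $m=m_n$. The residuals have the form $\mathbf{r}_t=\e_t+\bm\delta_t$, where
\begin{equation}\label{res}
\bm\delta_t\text{ is }\F_n\text{-measurable},\qquad \Big\|\sum_{n<t\le2n}\|\bm\delta_t\|^2\Big\|_{L^2}\lesssim N .
\end{equation}
Condition \eqref{res} holds under Assumption \ref{as2}.1. Indeed, $\sum_{n<t\le 2n}\delta_{it}^2$ is at most $M$ times the squared norm of a projection of $(e_{i1},\ldots,e_{in})$ of rank at most $p$. The covariance matrix of that vector has norm at most $M^2$, so \eqref{mom} applies. The residuals of Section 2.2 are the case $\z_{it}=1$.

\begin{lemma}\label{le2}
For each $\omega$, $\Pr\{\f(\omega)\preceq C\hF(\omega)\}\ge1-e^{-cK}$.
\end{lemma}

The proof combines the small-ball method (Koltchinskii and Mendelson, 2015), in the conditional form of Simchowitz et al.\ (2018), with the smoothing idea of Oliveira (2016) and Mourtada (2022).

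\begin{lemma}\label{le3}
In the location case or the regression case, let $\hw$ minimize $\|\w\|_{\hF}$ over $\mathcal{W}$. Then
\begin{enumerate}
\item $E\|\hw\|_{\f}^2-V=E\|\hw-\w^\circ\|_{\f}^2\lesssim\Delta_nV$;
\item $E\|\hw\|^4\lesssim V^2$;
\item if $\Delta_n\to0$, then $\|\hw\|_{\hF}^2/V\to1$ in probability.
\end{enumerate}
\end{lemma}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{th1}]
The lower bound follows from Theorem \ref{th2}. For the upper bound, put $I_j=(t_{j+1},t_j]$, $\mathbf{S}_j=\sum_{t\in I_j}\e_t$, $\hw_J=\one/N$, and
\[
Y_J=\hw_J^\top\sum_{t\le t_J}\e_t,\qquad Y_j=Y_{j+1}+\hw_j^\top\mathbf{S}_j\quad(j<J).
\]
Then $Y_0=T(\widehat\mu-\mu)$. Let $D_j=t_j\Delta_{t_j}$. For $j<J$ we have $n_j\asymp t_j$, and \eqref{rate} gives $D_j=(N^2\lambda t_j)^{1/3}\ge N\ge\lambda$. These $D_j$ decrease geometrically, and $D_J$ is no larger than any of them. Since $t_J\lesssim n_*$,
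\[
EY_J^2\le M^2t_J\lambda/N\lesssim vD_J .
\]

For $j<J$, the vector $\hw_j$ is $\F_{2n_j}$-measurable. Write $\hw_j^\top\mathbf{S}_j=U_j+R_j$, where $R_j=\hw_j^\top E[\mathbf{S}_j\mid\F_{2n_j}]$. Then $E[U_j\mid\F_{2n_j}]=0$, and
\begin{equation}\label{rec}
EY_j^2-EY_{j+1}^2=EU_j^2+ER_j^2+2EU_jY_{j+1}+2ER_jY_{j+1}.
\end{equation}
We bound the four terms in turn.

First, the conditional covariance matrix of $\mathbf{S}_j$ is at most $\Var(\mathbf{S}_j)$. By \eqref{dep} and Lemma \ref{le3},
\[
EU_j^2\le|I_j|\,E\|\hw_j\|_{\f}^2+2M^2\lambda\,E\|\hw_j\|^2\le|I_j|v+CvD_j .
\]

Second, $E[\mathbf{S}_j\mid\F_{2n_j}]$ involves only lags above $n_j$. By Minkowski's inequality over lags, its $i$th entry has variance at most $|I_j|(\sum_{\ell>n_j}\|\mathbf{b}_{\ell i}\|)^2\lesssim1/t_j$. The Cauchy--Schwarz inequality, \eqref{mom} and Lemma \ref{le3}.2 give
\begin{equation}\label{Rj}
ER_j^2\lesssim vN/t_j\le vD_j .
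\end{equation}

Third, all weights in $Y_{j+1}$ are $\F_{2n_j}$-measurable, and its terms dated $2n_j$ or earlier are uncorrelated with $U_j$. For large $n_0$ we have $2n_j\ge t_{j+2}$, so the remaining terms all carry the weight $\hw_{j+1}$. Conditioning on $\F_{2n_j}$ and using \eqref{dep},
\[
|EU_jY_{j+1}|\le M^2\lambda\,E\big[\|\hw_j\|\,\|\hw_{j+1}\|\big]\lesssim\lambda v\le vD_j .
\]

Fourth, the first two bounds and the triangle inequality give $\|Y_{j+1}\|_{L^2}\lesssim\sqrt{v(t_j+D_j)}$. With \eqref{Rj},
\[
|ER_jY_{j+1}|\lesssim v\sqrt{N(1+D_j/t_j)}\lesssim vD_j .
\]

Summing \eqref{rec} over $j$ gives $EY_0^2\le Tv+CvD_0=Tv(1+C\Delta_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\emph{Construction.} For $s\in[1,\lambda]$, put $d=\max\{1,\lfloor N/(4s)\rfloor\}$ and $q=2\lfloor N/(4d)\rfloor$. Then
\[
N/(8s)\le d\le\min\{N/4,\,N/s\},\qquad N/(4d)\le q\le N/(2d).
\]
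Choose $d$ disjoint sets of $q$ units among the first $\lfloor N/2\rfloor$. Let the $j$th column of the $N\times d$ matrix $\G$ equal $q^{-1/2}$ on half of the $j$th set, $-q^{-1/2}$ on its other half, and zero elsewhere.

Let $\g_0=\one/\sqrt N$. Let $\g_*$ be the centred and normalized indicator of the first $\lfloor N/2\rfloor$ units, whose entries are at most $2/\sqrt N$ in absolute value. The columns of $(\g_0,\g_*,\G)$ are orthonormal. Take standard normal innovations and
\begin{equation}\label{con}
\begin{split}
\B(L)={}&\I+(\sqrt\lambda-1)\g_*\g_*^\top+\sqrt\lambda\,\g_0\g_*^\top+(\sqrt s-1)\G\G^\top\\
&+\sqrt s\,\varphi(L)\,\g_0\bm\beta^\top\G^\top+\chi\sqrt\lambda\,(1-L)\g_0\g_0^\top ,
\end{split}
\end{equation}
where $\bm\beta\in\mathbb{R}^d$ is unknown and $\beta_j^2\le\varrho/d$. We use two families.
\begin{itemize}
\item Family A has $\chi=1$, $\varphi(L)=1$ and $\varrho=1$. Its members are MA(1).
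\item Family B is used when $\Delta_T<1$. It has $s=1$, $\chi=0$, $\varrho=\Delta_T/4$ and $\varphi(L)=k^{-1}\sum_{\ell<k}L^\ell$, with $k=\lceil\sqrt{\lambda/\Delta_T}\,\rceil$.
\end{itemize}

In both families, $\sqrt s\,\|\bm\beta\|\sum_\ell(1+\ell)|\varphi_\ell|\le\sqrt\lambda$. Hence $\sum_\ell(1+\ell)\|\B_\ell\|_2\le6\sqrt\lambda$. The six terms of \eqref{con} contribute at most $1,2,1,2,1,3$ to the row sum in Assumption \ref{as1}.2, for a total of $10$. The absolute column sums of $\B(1)$ are at most $8\sqrt\lambda$, so the column condition of GLPY holds as well.

Put $\alpha=1+\chi\sqrt\lambda(1-e^{-\ii\omega})$, so that $|\alpha|\ge1$. In the basis $(\g_0,\g_*,\G)$,
\[
\A(\omega)^{-1}=\begin{pmatrix}1/\alpha&-1/\alpha&-\varphi(e^{-\ii\omega})\bm\beta^\top/\alpha\\0&\lambda^{-1/2}&0\\0&0&s^{-1/2}\I\end{pmatrix},
\]
and $\A(\omega)$ is the identity on the orthogonal complement. Thus $\|\A(\omega)^{-1}\|_2\le1+\sqrt2$, and Assumption \ref{as1}.3 holds. Since $\B(1)\g_0=\g_0$, we have $v=1/N$. Also $\one^\top\Om\one=N(1+\lambda+s\|\bm\beta\|^2)\in[L_N,3L_N]$.

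\emph{Reduction.} Let $\theta=\sqrt N\mu$ and $u_t=\g_0^\top\eps_t$. Then
\[
y_t:=(\g_0-\g_*)^\top\x_t=\theta+\bm\beta^\top\Z_t+u_t+\chi\sqrt\lambda\,(u_t-u_{t-1}),\qquad \Z_t=\sqrt s\,\varphi(L)\G^\top\eps_t .
\]
Reveal to the estimator all components of the innovations that are orthogonal to $\g_0$. They are independent of $(u_t)$, and together with $(y_t)$ they determine the data without knowledge of $(\theta,\bm\beta)$. The risk ratio equals $TE(\widehat\theta-\theta)^2$. So \eqref{vt} gives
\begin{equation}\label{red}
\mathcal{R}\ge E\,\frac{T}{\one_T^\top(\bm\Gamma+a\Z\Z^\top)^{-1}\one_T},\qquad a=\frac{\varrho}{\pi^2d},
\end{equation}
where $\Z$ has rows $\Z_t^\top$ and $\bm\Gamma$ is the covariance matrix of the terms in $u$.

\emph{Family A.} Here $\bm\Gamma$ is tridiagonal, with diagonal $1+2(\lambda+\sqrt\lambda)$ and off-diagonal $-(\lambda+\sqrt\lambda)$. Hence $\bm\Gamma\succeq\I+\lambda\mathbf{D}^\top\mathbf{D}$, where $\mathbf{D}$ is the $(T-1)\times T$ differencing matrix. Replacing $\bm\Gamma$ by this matrix can only lower the right side of \eqref{red}. Its eigenvalues are
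\[
\gamma_l=1+4\lambda\sin^2\{\pi l/(2T)\}\ge1+4\lambda l^2/T^2,\qquad 0\le l<T,
\]
and $\gamma_0=1$ has eigenvector $\one_T/\sqrt T$. In this eigenbasis the rows $\mathbf{W}_l$ of $\Z/\sqrt s$ are independent $N(\mathbf{0},\I_d)$ vectors. The Schur complement and Woodbury formulas give
\[
\mathcal{R}\ge1+as\,E[\mathbf{W}_0^\top\mathbf{Q}^{-1}\mathbf{W}_0]=1+as\,E\tr\mathbf{Q}^{-1},\qquad
\mathbf{Q}=\I_d+as\sum_{l\ge1}\frac{\mathbf{W}_l\mathbf{W}_l^\top}{\gamma_l}.
\]
Choose $\lceil d/2\rceil$ orthonormal vectors orthogonal to all $\mathbf{W}_l$ with $1\le l\le d/2$, as functions of those rows only. Each such vector $\mathbf{c}$ satisfies $\mathbf{c}^\top\mathbf{Q}^{-1}\mathbf{c}\ge1/(\mathbf{c}^\top\mathbf{Q}\mathbf{c})$. Since $\sum_{l>d/2}l^{-2}\le4/d$, it also satisfies
\[
E[\mathbf{c}^\top\mathbf{Q}\mathbf{c}]=1+as\sum_{l>d/2}\gamma_l^{-1}\le1+\frac{asT^2}{\lambda d}.
\]
Jensen's inequality and $d\ge N/(8s)$ now give
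\begin{equation}\label{famA}
\mathcal{R}-1\ge\frac{s/(2\pi^2)}{1+sT^2/(\pi^2\lambda d^2)}\ge c\min\Big\{s,\ \frac{NL_N}{s^2T^2}\Big\}.
\end{equation}
If $\Delta_T\ge1$, take $s=\Delta_T$. Since $NL_N/T^2\ge\Delta_T^3$, this proves part 2, and part 1 in this range. For part 3, take $s=1$. Then $\A(\omega)-\I$ has rank at most two, so $\f(\omega)$ has at most two eigenvalues above one, and \eqref{famA} is the required bound.

\emph{Family B.} Now $\bm\Gamma=\I$ and $\Delta_T^{3/2}=N\sqrt\lambda/T$. The columns of $\Z$ are independent $N(\mathbf{0},\bm\Phi)$ vectors, with
\[
\|\bm\Phi\|_2\le1,\qquad \tr\bm\Phi=T/k\le N/\Delta_T\le 8d/\Delta_T .
\]
The number $\one_T^\top\bm\Phi\one_T$ is the sum of squares of $T+k-1$ coefficients that add up to $T$. Since $k-1\le(\lambda T/N)^{1/3}\le T$, it is at least $T/2$.

For $\mathbf{H}\succeq\mathbf{0}$ we have $(\I+\mathbf{H})^{-1}\preceq\I-\mathbf{H}+\mathbf{H}^2$. Also $E(\Z\Z^\top)^2=d(d+1)\bm\Phi^2+d(\tr\bm\Phi)\bm\Phi$. Therefore
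\[
E\,\one_T^\top(\I+a\Z\Z^\top)^{-1}\one_T\le T-ad\,\{1-a(d+1+\tr\bm\Phi)\}\,\one_T^\top\bm\Phi\one_T\le T\Big(1-\frac{\Delta_T}{16\pi^2}\Big),
\]
because $a(d+1+\tr\bm\Phi)\le10/(4\pi^2)<1/2$. Jensen's inequality in \eqref{red} gives $\mathcal{R}\ge1+\Delta_T/(16\pi^2)$, which completes part 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The candidates are $\F_{2n}$-measurable, and there are $O(\log n)$ of them. The mean cancels from $\mathbf{p}_{2k}-\mathbf{p}_{2k-1}$. By Lemma \ref{le1},
\[
(\mathbf{p}_{2k}-\mathbf{p}_{2k-1})/\sqrt2=\A(0)\bm\zeta_k'+\bm\rho_k' .
\]
Here the $\bm\zeta_k'$ are independent of each other and of $\F_{2n}$, have covariance $\I$, and are linear in the innovations. Also $E\|\bm\rho_k'\|^2\lesssim N/m'^2\to0$.

For each candidate $\w$, given $\F_{2n}$, the ratio $K'^{-1}\sum_k(\w^\top\A(0)\bm\zeta_k')^2/\|\w\|_{\f}^2$ has mean one and variance $O(1/K')$. Moreover $|\w^\top\bm\rho_k'|^2\le M\|\w\|_{\f}^2\|\bm\rho_k'\|^2$ for every $\w$. Chebyshev's inequality and a union bound give
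\begin{equation}\label{val}
\max_{\w}\big|\widehat\sigma^2(\w)/\|\w\|_{\f}^2-1\big|=o_P(1),
\end{equation}
where the maximum is over the candidates.

The sequence $\min\{t-3n,T+1-t,n\}$ equals $n$ for at least $T-5n\ge n$ periods. Extended by zero, its squared increments sum to $2n$. Put $h_t=a_t/(\sum_sa_s^2)^{1/2}$. Then
\[
\sum_ta_t^2\le\frac1{T-5n},\qquad \max_th_t^2\le\frac1n,\qquad \sum_t(h_{t+1}-h_t)^2\le\frac2{n^2}.
\]
By Lemma \ref{le1},
\[
\frac{\widetilde\mu-\mu}{\|\widetilde\w\|_{\f}(\sum_ta_t^2)^{1/2}}=\sum_{t>3n}h_t\,\frac{\widetilde\w^\top\A(0)\eps_t}{\|\widetilde\w\|_{\f}}+O_P\Big(\frac{\sqrt N}{n}\Big).
\]
Given $\F_{3n}$, the fractions inside the sum are independent, with mean zero, variance one and bounded fourth moments. The Berry--Esseen inequality and \eqref{val} prove part 1.

For part 2, \eqref{val} shows that $\widehat\sigma^2(\widetilde\w)\le\{1+o_P(1)\}\|\w\|_{\f}^2$ for every candidate $\w$. One candidate is $\one/N$. If $n\ge n_*$, another is $\hw(n,m_n)$, to which Lemma \ref{le3}.1 and Markov's inequality apply. If $n<n_*$, use \eqref{ls} and \eqref{rate} instead.
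\end{proof}

\begin{proof}[Proof of Proposition \ref{pr1}]
\emph{Lower bound.} We have $\mathcal{R}(r)\ge\mathcal{R}\ge1+c\Delta_T$. Next take \eqref{con} with $s=1$, $\bm\beta=\mathbf{0}$ and $\chi=0$, and the mean vector $\bar\mu\one+\tau\g_*$ with $|\tau|\le r$. Put $\theta=\sqrt N\bar\mu$. Then
\[
\g_*^\top\x_t\sim N(\tau,\lambda),\qquad (\g_0-\g_*)^\top\x_t\sim N(\theta-\tau,1),
\]
all independently, and the other coordinates are ancillary. For $0<r<\infty$, the van Trees inequality for $(\theta,\tau)$ gives
\[
\mathcal{R}(r)\ge1+\{1/\lambda+\pi^2/(Tr^2)\}^{-1}\ge1+c\min\{\lambda,Tr^2\}.
\]
The case $r=\infty$ follows by monotonicity. The larger of the two lower bounds has the stated order.

\emph{Upper bound.} The pooled mean is unbiased for $\bar\mu$, and its risk ratio is at most $M^3\lambda$. It remains to show that \eqref{muhat} has ratio at most $1+C(\Delta_T+Tr^2)$.

Its weights do not depend on the $\mu_i$. Let $\bar\w$ be their average over time, and put $\mathbf{u}=(\mu_i-\bar\mu)_{i\le N}$. In the notation of the proof of Theorem \ref{th1},
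\[
\widehat\mu-\bar\mu=Y_0/T+\bar\w^\top\mathbf{u},\qquad E(\bar\w^\top\mathbf{u})^2\lesssim vr^2 .
\]
If $\Delta_T\ge1$, the triangle inequality suffices. If $\Delta_T<1$, we bound the cross term.

By \eqref{Rj}, $|EY_0|\le\sum_{j<J}\|R_j\|_{L^2}\lesssim\sqrt{v\lambda}\le\sqrt{vT\Delta_T}$. Lemma \ref{le3}.1, \eqref{ls} and \eqref{rate} give
\[
(E\|\bar\w-\w^\circ\|^2)^{1/2}\lesssim T^{-1}\sum_{j\le J}\sqrt{vt_jD_j}\lesssim\sqrt{v\Delta_T}.
\]
Write $\bar\w=\w^\circ+(\bar\w-\w^\circ)$ and use $EY_0^2\lesssim Tv$. Then
\[
|E[Y_0\,\bar\w^\top\mathbf{u}]|/T\lesssim vr\sqrt{\Delta_T/T}\le(v/T)(\Delta_T+Tr^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
If $n<n_*$, both inequalities follow from \eqref{ls} and \eqref{rate}. Suppose $n\ge n_*$, and put $\e_t^{\rm old}=E[\e_t\mid\F_{2n}]$. Then
\[
\sum_{t>3n}E\|\e_t^{\rm old}\|^2\le\sum_i\sum_{\ell>n}\ell\,\|\mathbf{b}_{\ell i}\|^2\le M^2N/n\le M^2\Delta_n .
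\]
Let $\ba$ be any $\F_{2n}$-measurable array with finite fourth moments. Given $\F_{2n}$, the sum $\sum_t\ba_t^\top(\e_t-\e_t^{\rm old})$ has mean zero and variance at most $\|\ba\|_{\f}^2$. By the Cauchy--Schwarz inequality and \eqref{mom},
\[
E\Big(\sum_t\ba_t^\top\e_t\Big)^2\le E\|\ba\|_{\f}^2+C\Delta_n(E\|\ba\|^4)^{1/2}.
\]
Apply this with $\ba=\hw$ and with $\ba=\hw-\w^\circ$, and use Lemma \ref{le3}. Finally, $\Delta_n\to0$ implies $n\ge n_*$ eventually, by \eqref{rate}. So the last claim is Lemma \ref{le3}.3.
\end{proof}

\section{Proofs of the Preliminary Lemmas}

\begin{proof}[Proof of Lemma \ref{le1}]
Collecting the coefficient of each $\eps_u$ gives the decomposition, with
\[
\bm\rho=\sum_{\ell\ge1}e^{-\ii\omega\ell}\B_\ell\sum_u(h_{u+\ell}-h_u)e^{-\ii\omega u}\eps_u .
\]
Since $\sum_u(h_{u+\ell}-h_u)^2\le\ell^2\eta^2$, we have $\|\ba^*\bm\rho\|_{L^2}\le\eta\sum_\ell\ell\,\|\B_\ell^\top\ba\|$. Apply the two bounds of Assumption \ref{as1}.2, the second with coordinate vectors $\ba$.
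\end{proof}

For the remaining proofs, put $\kappa=N/K$. By \eqref{mn},
\begin{equation}\label{kap}
\kappa\asymp\Delta_n,\qquad \lambda/m^2\le\kappa,\qquad n^{2/3}/4\le K\le n .
\end{equation}
We suppress $\omega$ and use Lemma \ref{le1} to write
\begin{equation}\label{xi}
\bm\xi_k=\A\bm\zeta_k+\bm\rho_k+\bar{\bm\delta}_k .
\end{equation}
Here $\bm\zeta_k$ and $\bar{\bm\delta}_k$ are the tapered transforms of $\eps_t$ and $\bm\delta_t$ over the $k$th block. The $\bm\zeta_k$ are independent of each other and of $\F_n$, and $E\bm\zeta_k\bm\zeta_k^*=\I$. By Lemma \ref{le1}, \eqref{res} and the Cauchy--Schwarz inequality within blocks,
\begin{equation}\label{rem}
E|\ba^*\bm\rho_k|^2\lesssim\kappa\|\ba\|^2,\qquad E\|\bm\rho_k\|^2\lesssim N,\qquad
\Big\|\frac1K\sum_k\|\bar{\bm\delta}_k\|^2\Big\|_{L^2}\lesssim\kappa .
\end{equation}

\begin{proof}[Proof of Lemma \ref{le2}]
Let $\mathcal{G}_k=\F_{n+(k-1)m}$ and $\sigma(\ba)^2=\Var(\ba^*\bm\xi_k\mid\mathcal{G}_k)$. Then $\sigma$ is a nonrandom seminorm on $\mathbb{C}^N$ that does not depend on $k$. By \eqref{xi} and \eqref{rem},
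\begin{equation}\label{fs}
\ba^*\f\ba\le2\sigma(\ba)^2+C\kappa\|\ba\|^2 .
\end{equation}
Given $\mathcal{G}_k$, the variable $\ba^*\bm\xi_k$ is a constant plus a linear function of independent innovations. By \eqref{mom}, its conditional fourth moment is at most $C$ times the square of its conditional second moment, which is at least $\sigma(\ba)^2$. The Paley--Zygmund inequality gives
\[
\Pr\{|\ba^*\bm\xi_k|^2\ge\sigma(\ba)^2/2\mid\mathcal{G}_k\}\ge p_0
\]
for a constant $p_0>0$. Call $\ba$ \emph{bad} if $\ba^*\hf\ba<p_0\sigma(\ba)^2/4$. A bad vector has fewer than $p_0K/2$ of these $K$ events occurring. By Azuma's inequality, a fixed $\ba$ is therefore bad with probability at most $e^{-c_1K}$, for a constant $c_1>0$.

Let $\g$ be standard Gaussian on $\mathbb{C}^N=\mathbb{R}^{2N}$ and independent of the data. By Fubini's theorem and Markov's inequality, the data satisfy $\Pr_{\g}(\g\text{ is bad})\le e^{-c_1K/2}$ with probability at least $1-e^{-c_1K/2}$. Fix such data and any $\ba$ with $\|\ba\|^2=c_1K/4$.
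\begin{itemize}
\item The likelihood ratio of $\ba+\g$ with respect to $\g$ has second moment $e^{\|\ba\|^2}$. By the Cauchy--Schwarz inequality, $\ba+\g$ is bad with probability at most $e^{-c_1K/8}$. This is at most $1/8$ for large $n_0$.
\item Since $\sigma(\ba+\g)+\sigma(\ba-\g)\ge2\sigma(\ba)$, symmetry gives $\sigma(\ba+\g)\ge\sigma(\ba)$ with probability at least $1/2$.
\item By Markov's inequality, $\g^*\hf\g\le16\tr\hf$ with probability at least $7/8$.
\end{itemize}
Some $\g$ thus has all three favourable properties, and for it
\[
\frac{p_0}4\sigma(\ba)^2\le(\ba+\g)^*\hf(\ba+\g)\le2\ba^*\hf\ba+\frac{128}{c_1}\,\frac{\tr\hf}{K}\,\|\ba\|^2 .
\]
The two outer expressions are homogeneous of degree two in $\ba$, so the inequality between them holds for all $\ba$. Combine it with \eqref{fs} and the definition of $\hF$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le3}]
Below, $\int$ means evaluation at $\omega=0$ in the location case, and averaging over $\omega\in[-\pi,\pi]$ in the regression case. Write $\hF=\hf+\widehat\kappa\I$. Then $\widehat\kappa\ge\kappa$. By \eqref{mom}, \eqref{xi} and \eqref{rem}, $\|\widehat\kappa\|_{L^2}\lesssim\kappa$ at each $\omega$.

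\emph{Step 1: comparison of norms.} We claim that there is an event $\mathcal{E}$ with $\Pr(\mathcal{E}^c)\lesssim n^{-2}$ on which
\begin{equation}\label{cmp}
\|\w\|_{\f}^2\le C\|\w\|_{\hF}^2\quad\text{for all }\w .
\end{equation}
In the location case this is Lemma \ref{le2} with \eqref{kap}.

In the regression case, let $\mathcal{E}$ be the event that the inequality of Lemma \ref{le2} fails on a fraction of the frequencies no larger than $1/(KT)$. Since $T\le n^2$, Markov's inequality gives $\Pr(\mathcal{E}^c)\le KTe^{-cK}\lesssim n^{-2}$. We have $\|\w(\omega)\|^2\le T\|\w\|^2$. So on $\mathcal{E}$ the failing frequencies contribute at most $M^2\lambda\|\w\|^2/K\le M^2\kappa\|\w\|^2\le M^2\|\w\|_{\hF}^2$ to $\|\w\|_{\f}^2$. This proves \eqref{cmp}.

We also need a bound that always holds. The Cauchy--Schwarz inequality gives $\tr\hf(\omega)\le m\widehat\tau$. With $\kappa_0=(N+\widehat\tau)/K$, it follows that $\kappa_0\I\preceq\hF(\omega)\preceq3n\kappa_0\I$. Since $\|\hw\|_{\hF}\le\|\w^\circ\|_{\hF}$,
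\begin{equation}\label{crude}
\|\hw\|^2\le3n\|\w^\circ\|^2\le3MnV .
\end{equation}

\emph{Step 2: the error at the GLS weights.} At each $\omega$, put $\psi=\w^{\circ*}\f\w^\circ$ and $s_k=\bm\zeta_k^*\A^*\w^\circ$. Then $\int\psi=V$ and $E|s_k|^2=\psi$. By \eqref{xi},
\[
(\hF-\f)\w^\circ=\frac1K\sum_k\bm\xi_k(\bm\rho_k+\bar{\bm\delta}_k)^*\w^\circ+\Big\{\frac1K\sum_k\bm\xi_ks_k-\f\w^\circ\Big\}+\widehat\kappa\,\w^\circ .
\]
Apply the Cauchy--Schwarz inequality to each of the three terms. For every $\bd$,
\begin{equation}\label{key}
|\langle\bd,\w^\circ\rangle_{\hF}-\langle\bd,\w^\circ\rangle_{\f}|\le\|\bd\|_{\hF}(X_1+X_3)+\|\bd\|_{\f}X_2,
\end{equation}
where
\begin{gather*}
X_1^2=\int\frac1K\sum_k|(\bm\rho_k+\bar{\bm\delta}_k)^*\w^\circ|^2,\qquad X_3^2=\int\widehat\kappa\,\|\w^\circ\|^2,\\
X_2^2=\int\Big\|\f^{-1/2}\Big\{\frac1K\sum_k\bm\xi_ks_k-\f\w^\circ\Big\}\Big\|^2 .
\end{gather*}
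By \eqref{mom}, \eqref{ls} and \eqref{rem}, $\|X_1^2\|_{L^2}+\|X_3^2\|_{L^2}\lesssim\kappa V$. We now show that $EX_2^2\lesssim\kappa V$, working at a fixed $\omega$ and using $\|\f^{-1/2}\|_2^2\le M$.

The part involving $\bar{\bm\delta}_k$ has squared norm at most $M(K^{-1}\sum_k\|\bar{\bm\delta}_k\|^2)(K^{-1}\sum_k|s_k|^2)$. The two factors are independent, so its expectation is $O(\kappa\psi)$.

The remaining part is $K^{-1}\sum_k\f^{-1/2}\{(\A\bm\zeta_k+\bm\rho_k)s_k-\f\w^\circ\}$. We have $E[\A\bm\zeta_ks_k]=\f\w^\circ$, and \eqref{rem} gives $\|E[\bm\rho_ks_k]\|^2\lesssim\kappa\psi$. Its squared mean is thus $O(\kappa\psi)$.

For its variance, note that each coordinate is a quadratic form in the innovations plus a constant. The coefficient vectors of $s_1,\ldots,s_K$ have disjoint supports and squared norm $\psi$. By \eqref{mom}, the variances of the coordinates sum to at most
\[
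\frac{C\psi}{K^2}\sum_kE\|\f^{-1/2}(\A\bm\zeta_k+\bm\rho_k)\|^2\lesssim\frac{N\psi}K=\kappa\psi .
\]
Integrating over $\omega$ gives $EX_2^2\lesssim\kappa V$.

\emph{Step 3: conclusion.} Let $\bd=\hw-\w^\circ$. The two first-order conditions are $\langle\bd,\w^\circ\rangle_{\f}=0$ and $\langle\bd,\hw\rangle_{\hF}=0$. They give
\[
\|\hw\|_{\f}^2=V+\|\bd\|_{\f}^2,\qquad \|\bd\|_{\hF}^2=-\langle\bd,\w^\circ\rangle_{\hF}.
\]
On $\mathcal{E}$, \eqref{cmp} and \eqref{key} therefore yield
\begin{equation}\label{dd}
\|\bd\|_{\f}\lesssim\|\bd\|_{\hF}\lesssim X_1+X_2+X_3 .
\end{equation}
On $\mathcal{E}^c$, \eqref{crude} gives $\|\bd\|_{\f}^2\lesssim\lambda nV$. This contributes $O(\lambda V/n)=O(\kappa V)$ to the expectation. Part 1 follows.

For part 2, \eqref{xi} gives $\|\w^\circ\|_{\hF}^2\le2\int K^{-1}\sum_k|s_k|^2+2X_1^2+X_3^2$. The right side has $L^2$ norm $O\{(1+\kappa)V\}$. On $\mathcal{E}$, we combine \eqref{cmp}, $\f\succeq M^{-1}\I$ and $\hF\succeq\kappa\I$ to obtain
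\[
(1+\kappa)\|\hw\|^2\lesssim\|\hw\|_{\hF}^2\le\|\w^\circ\|_{\hF}^2 .
\]
On $\mathcal{E}^c$, \eqref{crude} contributes $O(n^2V^2n^{-2})$ to $E\|\hw\|^4$. This proves part 2.

For part 3, $\Delta_n\to0$ implies $\kappa\to0$ and $n\to\infty$. Taking $\bd=\w^\circ$ in \eqref{key} gives $\|\w^\circ\|_{\hF}^2=V\{1+O_P(\sqrt\kappa)\}$. Finally, $\|\hw\|_{\hF}^2=\|\w^\circ\|_{\hF}^2-\|\hw-\w^\circ\|_{\hF}^2$, and the last term is $O_P(\kappa V)$ by \eqref{dd}.
\end{proof}

\end{document}
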